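\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\title{Testing and Variable Selection in the ARCH-$m(X)$ Model with Persistent Covariates: A Minimax Rate Free of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ARCH-$m(X)$ model, $d$ covariates act on the conditional variance through an unknown function $m$. If the covariates are independent over time, the smallest detectable effect of one of them shrinks with the sample size $n$ at a rate whose exponent vanishes as $d$ grows. We show that persistence of the covariates removes this curse of dimensionality, and we find the exact rate that replaces it. When $m$ has smoothness $s\ge1$ and the covariates decorrelate over $\tau$ periods, with $n^{1/3}\le\tau=o(n)$, the minimax separation rate is
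\[
\max\{(n\tau)^{-s/(4s+6)},\ (\tau/n)^{1/2}\}
\]
in every dimension $d\ge 4s+9$. A single trajectory is observed. The covariate process is diffusive with an unknown law, need not be time reversible, and may have latent factors and stochastic volatility. The rate is attained by averaging products of rolling regression slopes fitted before and after a date. With slightly shorter windows the statistic is asymptotically standard Normal and yields consistent variable selection, also for covariates that act only through interactions.
\end{abstract}

\section{Introduction}

The ARCH model of Engle (1982) explains the variance of a return by earlier squared returns. Applied work usually adds external predictors, and must then decide which of them matter. For parametric effects the theory is well developed: see Francq and Thieu (2019) for inference, Han and Park (2012) and Han and Kristensen (2014) for persistent predictors, and Zambom and Saunders (2026) for selection.

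Zambom and Wang (2026) let the predictors enter through an unknown function $m$ of $d$ variables. They test each covariate with a one-way ANOVA of residuals and select variables from the resulting $p$-values, aiming to detect general alternatives at a rate that does not involve $d$. Their theory places $m$ in a fixed spline space, and their windows are formed on the tested covariate alone, which is not enough to see a pure interaction.

For a full smoothness class and independent observations, that aim is out of reach. Detection rates of the type $n^{-2s/(4s+d)}$ are unavoidable (Ingster, 1993; Ingster and Sapatinas, 2009), and selection is limited in the same way (Comminges and Dalalyan, 2012). Existing significance and conditional independence tests also require accurate estimates of nuisance regressions on the remaining covariates (Fan and Li, 1996; Lavergne et al., 2015; Shah and Peters, 2020; Shi and Shah, 2026). In time series, dependence is normally treated as a further difficulty.

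Many predictors of volatility, such as interest rates, spreads and commodity price levels, are highly persistent. This paper shows that for such predictors the aim can be met. Let $\tau$ be the number of periods over which the covariates decorrelate. Our main result, Theorem~\ref{thm.main}, identifies the minimax separation rate for the total effect of a covariate as
\begin{equation}\label{rate}
R_n=\max\{(n\tau)^{-s/(4s+6)},\ (\tau/n)^{1/2}\}.
\end{equation}
It is attained in every dimension and cannot be improved once $d\ge4s+9$. Stronger dependence helps up to $\tau=n^{(s+3)/(3s+3)}$, where $R_n=n^{-s/(3s+3)}$, and hurts afterwards. For Lipschitz $m$ the best rate is thus $n^{-1/6}$, whatever the number of covariates. The test estimates neither the function $m$ on $\R^d$ nor the law of the covariates.

That dynamics can reveal relevant variables is known in learning theory, for discrete chains that update one coordinate at a time (Bshouty et al., 2005; Kanade and Mossel, 2015; Bresler et al., 2018; Gaitonde et al., 2024; Cornacchia et al., 2026). Gaitonde et al.\ also multiply conditionally independent local quantities to estimate a squared effect. In our setting all coordinates move at every step, by small amounts and with unknown, changing correlations, and the response is noisy. Regressions in short time blocks are familiar from high-frequency econometrics (Mykland and Zhang, 2006; Rei\ss{} et al., 2015), and the use of forward and backward martingales goes back to Lyons and Zheng (1988). The step that gives the sharp rate is Lemma~\ref{lem.key}. The approximation error of a rolling regression slope turns out to be almost entirely noise, in both directions of time, and this is worth one full derivative of $m$.

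Section~\ref{sec.test} presents the test, its null distribution, its power and the minimax rate. Section~\ref{sec.select} treats variable selection. The longer proofs are in Section~\ref{sec.app}. The paper is theoretical and contains no numerical study.

\section{Nonparametric Hypothesis Test}\label{sec.test}

\subsection{Methodology}

Consider the stationary solution of
\[
\epsilon_t=\sigma_tz_t,\qquad \sigma_t^2=\sum_{j=1}^p\alpha_j\epsilon_{t-j}^2+m(X_{t-1}),
\]
where $\alpha_j\ge0$ and $X_t\in\R^d$. With $Y_t=\epsilon_{t+1}^2$ and $v_t=\sigma_{t+1}^2(z_{t+1}^2-1)$ this reads
\begin{equation}\label{ar}
Y_t=\sum_{j=1}^p\alpha_jY_{t-j}+m(X_t)+v_t .
\end{equation}
We observe $(X_t,Y_t)$ for $-p\le t\le n$. Persistence is modelled by
\[
X_t=\Xi_{t/\tau},
\]
where $\zeta_u=(\Xi_u,\eta_u)$, $u\in\R$, is a stationary Markov process. Its second component is unobserved and may be absent. For an Ornstein--Uhlenbeck process, $X_t$ is a Gaussian autoregression with roots within $O(1/\tau)$ of unity, as in Phillips and Magdalinos (2007).

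Write $X^{-\ell}$ for $X$ without its $\ell$th coordinate. We test
\[
H_0^\ell:\ m(x)\text{ does not depend on }x_\ell ,
\]
and measure departures by the total effect
\[
D_\ell=\big[E\Var\{m(X_t)\mid X_t^{-\ell}\}\big]^{1/2}.
\]
This is the $L^2$ distance from $m$ to the functions of the other covariates, so it includes every interaction.

The ARCH coefficients are estimated by differencing, following Anderson and Hsiao (1981). Let $\Delta Y_t=Y_t-Y_{t-1}$, and let $\hat\alpha$ solve
\begin{equation}\label{iv}
\sum_{t=1}^n\min(Y_{t-1-i},\log n)\Big(\Delta Y_t-\sum_{j=1}^p\hat\alpha_j\Delta Y_{t-j}\Big)=0,\qquad i=1,\dots,p,
\end{equation}
with $\hat\alpha=0$ if the system is singular. Put $\tilde Y_t=Y_t-\sum_j\hat\alpha_jY_{t-j}$.

Choose a window size $k=k_n$ and set
\[
h=(k/\tau)^{1/2},\qquad N=\lfloor n/(5k)\rfloor,\qquad t_i=(5i-2)k,\quad i=1,\dots,N.
\]
The covariates travel a distance of order $h$ in $k$ periods. Each date $t_i$ has a backward and a forward window, $\{t_i\pm(k+j):1\le j\le k\}$. In each window we regress $\tilde Y_t$ on a polynomial in $X_t$ of degree $\lceil s\rceil$ and record its slope in $x_\ell$ at $X_{t_i}$.

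Explicitly, let $\cB(y)$ be the vector of monomials of degree at most $\lceil s\rceil$ in $y\in\R^d$, and let the coordinate vector $\mathbf e_\ell$ select the linear monomial in the $\ell$th variable. For a given date and sign, define
\[
y_j=\frac{X_{t_i\pm(k+j)}-X_{t_i}}{h},\qquad
\Gamma=\frac1k\sum_{j=1}^k\cB(y_j)\cB(y_j)^T,\qquad
w_j=\mathbf e_\ell^T\Gamma^{-1}\cB(y_j).
\]
If $\lambda_{\min}(\Gamma)<h^{1/2}$, discard the window by setting all $w_j=0$. The two slopes and their product are
\[
\hat g_i^\pm=\frac1{kh}\sum_{j=1}^kw_j\tilde Y_{t_i\pm(k+j)},\qquad H_i=\hat g_i^-\hat g_i^+ .
\]
The test statistic and its standardized form are
\begin{equation}\label{stat}
T_n=\frac1N\sum_{i=1}^NH_i,\qquad S_n=\frac{\sum_iH_i}{(\sum_iH_i^2)^{1/2}},
\end{equation}
with $0/0=0$. Both are computed in $O(n)$ operations.

\subsection{Asymptotic Results}

Fix $d$, $p$, $s\ge1$, $q>2$, $\Lambda\ge2$ and constants $\Lambda_r$, $r\ge1$. We write $\|\cdot\|_r$ for the $L^r$ norm and impose four conditions.

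\medskip
C1: The $z_t$ are i.i.d.\ with mean zero and variance one, and are independent of $\zeta$. Moreover $\Var(z_t^2)\ge1/\Lambda$, $\|z_t^2\|_q\le\Lambda$ and $\|z_t^2\|_q\sum_j\alpha_j\le1-1/\Lambda$.

\medskip
C2: The function $m$ is continuously differentiable and $1/\Lambda\le m\le\Lambda$. Its partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $\Lambda$. Those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

\medskip
C3: There is a symmetric matrix $A(x,\eta)$ with eigenvalues in $[1/\Lambda,\Lambda]$ and with continuous first derivatives in $x$ bounded by $\Lambda$. For each sign there is a standard Brownian motion $B^\pm$, independent of $\zeta_0$, such that
\[
\|\Xi_{\pm u}-\Xi_0-A(\zeta_0)^{1/2}B_u^\pm\|_r\le\Lambda_ru,\qquad 0\le u\le1,\ r\ge1 .
\]
Also $|\operatorname{Cov}\{f(\zeta_0),f(\zeta_u)\}|\le\Lambda e^{-u/\Lambda}\Var f(\zeta_0)$ for all $u\ge0$ and square integrable $f$.

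\medskip
C4: For each $\ell$, all bounded $f(x,\eta)$ with a bounded continuous derivative in $x_\ell$, and all bounded $f_0(x)$,
\[
E\Var(f\mid\Xi^{-\ell},\eta)\le\Lambda E(\partial_\ell f)^2,\qquad
E\Var(f_0\mid\Xi^{-\ell})\le\Lambda E\Var(f_0\mid\Xi^{-\ell},\eta).
\]

Condition C1 gives the returns slightly more than four moments. Condition C3 asks that the covariates look locally Brownian in both directions of time. The two directions need not have the same law. The first part of C4 is a one-dimensional Poincar\'e inequality. The second says that the latent factor does not determine the tested covariate, and it is void when there is no such factor.

Here is a large family of examples. Let $p_0$ be a density on $\R^{d+d'}$ equal to a nondegenerate Gaussian density times $e^V$. Let $M$ be a matrix field with uniformly positive definite symmetric part. Assume that $V$ and $M$ are smooth and bounded together with their derivatives. The diffusion with generator $f\mapsto\operatorname{div}(p_0M\nabla f)/(2p_0)$ has stationary density $p_0$, and its time reversal is obtained by transposing $M$. Freezing the diffusion coefficient at time $0$ gives the first part of C3. The rest of C3 and C4 follow from the Poincar\'e and maximal correlation inequalities for Gaussian laws, whose variance forms survive a bounded change of density. The family contains every stable Ornstein--Uhlenbeck process with nondegenerate noise, as well as nonlinear, irreversible and stochastic volatility models.

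Throughout, $\tau=\tau_n$ and $k=k_n$ satisfy
\begin{equation}\label{standing}
\log^2n\le k=o(\tau),\qquad \tau=o(n).
\end{equation}
The law of the data may change with $n$. All bounds are uniform over C1--C4, and $c,C$ denote positive constants that do not depend on $n$ or on that law. Define
\[
e_n=\frac1\tau+\frac{\log n}{\sqrt n},\qquad
\nu=\frac{\tau}{n^{1/2}k^{3/2}},\qquad
\rho^2=h^{2s}+\nu+\frac\tau n+\frac1{\tau^2}.
\]

\begin{theorem}\label{thm.null}
Assume C1--C4 and \eqref{standing}. If $H_0^\ell$ holds and
\begin{equation}\label{under}
kh^{2s}\to0,\qquad h^{2s}+e_n^2=o(\nu),
\end{equation}
then $S_n\xrightarrow{D}N(0,1)$.
\end{theorem}

The next result gives the power against all alternatives, additive or not.

\begin{theorem}\label{thm.alt}
Assume C1--C4 and \eqref{standing}.
\begin{enumerate}
\item[a)] For each $\beta\in(0,1)$ there are constants $C_1,C_2$ with the following property for large $n$. The test that rejects when $T_n>C_1\rho^2$ has level at most $\beta/2$, and has power at least $1-\beta/2$ whenever $D_\ell\ge C_2\rho$.
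\item[b)] If $D_\ell/\rho\to\infty$, then $P(S_n>0)\to1$ and $1/S_n=O_p(\rho/D_\ell)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the appendix.

\begin{remark}
A slope fitted on a neighborhood of radius $h$ has approximation error of order $h^{s-1}$. For $s=1$ this does not tend to zero, and the individual slopes are not uniformly consistent. Nevertheless only $h^s$ appears in $\rho$. The gain uses the randomness of the covariate path, and not merely the fact that the path occupies a thin subset of $\R^d$.
\end{remark}

\subsection{The Minimax Rate}

Fix $\beta\in(0,1)$. Let $\rho_n^*$ be the infimum of those $x$ for which some test has maximal error probabilities, under $H_0^\ell$ and under $D_\ell\ge x$, that add up to at most $\beta$. The maxima are over C1--C4 with the given $\tau$.

We take $\Lambda$ and $\Lambda_r$ large enough for the class to contain the following reference models. The $z_t$ are standard Normal, $\alpha=0$, and there is no latent factor. The coordinates of $\Xi$ are independent, and each solves one of
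\begin{equation}\label{ref}
d\Xi=-\Xi\,du+\sqrt2\,dB,\qquad d\Xi=-\tanh(\Xi)\,du+\sqrt2\,dB .
\end{equation}
These diffusions are reversible with log-concave stationary densities, so C3 and C4 hold.

\begin{theorem}\label{thm.lower}
Let $d\ge2$ and $1\le\tau\le n$. There is $c>0$ such that:
\begin{enumerate}
\item[a)] $\rho_n^*\ge c\min\{(n\tau)^{-s/(4s+6)},\,n^{-2s/(4s+d-1)}\}$ if $d\ge8$;
\item[b)] $\rho_n^*\ge c\,\tau^{-s/2}n^{-2s/(d-1)}$;
\item[c)] $\rho_n^*\ge c(\tau/n)^{1/2}$.
\end{enumerate}
Each bound holds within a single reference model known to the statistician. If the $X_t$ are instead i.i.d.\ standard Normal, the minimax separation is at least $cn^{-2s/(4s+d-1)}$.
\end{theorem}

The last statement is a bound of the classical Ingster type, included for comparison. The proof is in the appendix. To state the main result, let
\[
\gamma_0=\max\Big\{\frac1{2s+2},\frac s{3s+6}\Big\}<\frac13,\qquad
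k_n^*=\min\{\tau(n\tau)^{-1/(2s+3)},\,n^{1/3}\}.
\]

\begin{theorem}\label{thm.main}
Let $n^\gamma\le\tau=o(n)$ for some $\gamma>\gamma_0$, and let $R_n$ be as in \eqref{rate}. For every $d$, the test of Theorem~\ref{thm.alt}a with $k=\lceil k_n^*\rceil$ detects total effects of size $CR_n$. If $d\ge4s+9$, then
\[
\rho_n^*\asymp\max\{(n\tau)^{-s/(4s+6)},\ (\tau/n)^{1/2}\}.
\]
Every window size with $\log^2n\le k=o(k_n^*)$ satisfies \eqref{under} and has $\rho\asymp(k_n^*/k)^{3/4}R_n$. Hence the asymptotically Normal test attains any rate slower than $R_n$.
\end{theorem}

\begin{proof}
Put $h_*=(n\tau)^{-1/(4s+6)}$ and $\tau_1=n^{(s+3)/(3s+3)}$, and note that $\nu=(n\tau)^{-1/2}h^{-3}$. Since $\gamma>\gamma_0$, the size $k_n^*$ grows at least like a power of $n$, and $1/\tau\le h_*^s$. Also $k_n^*=o(\tau)$. We evaluate the terms at $k=k_n^*$.

If $\tau\le\tau_1$, then $h=h_*$ and $\nu=h^{2s}=R_n^2\ge\tau/n$. Moreover $kh^{2s}=(\tau/n)^{1/2}/h_*\le h_*^{s-1}\le1$.

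If $\tau\ge\tau_1$, then $k=n^{1/3}$, $h\le h_*$ and $\nu=\tau/n=R_n^2\ge h^{2s}$. Here $kh^{2s}$ decreases in $\tau$, so it is again at most one.

In both cases $\rho\asymp R_n$ and $e_n\le2R_n$. Reducing $k$ multiplies $\nu$ by $(k_n^*/k)^{3/2}$ and $kh^{2s}$ by $(k/k_n^*)^{s+1}$. This proves all the claims about the tests.

For the lower bound, $\tau\ge n^{1/(2s+2)}$ gives $h_*\le n^{-1/(4s+4)}$. This is at most $n^{-2/(4s+d-1)}$ when $d\ge4s+9$. Parts a) and c) of Theorem~\ref{thm.lower} then give $\rho_n^*\ge cR_n$.
\end{proof}

\begin{remark}
Let $1\le s\le2$ and $\tau=n^\gamma$ with $0<\gamma\le\gamma_0$. The choice $k=\lceil\log^2n\rceil$ gives $\rho\le C\tau^{-s/2}\log^sn$. Together with Theorem~\ref{thm.lower}b and Theorem~\ref{thm.main}, this shows that for every $\gamma\in(0,1)$ the minimax exponent approaches
\[
\min\Big\{\frac{s\gamma}2,\ \frac{s(1+\gamma)}{4s+6},\ \frac{1-\gamma}2\Big\}>0
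\]
as $d$ grows. With independent covariates it approaches zero.
\end{remark}

\begin{remark}
The dimension is fixed, and it does enter the constants. The window size uses $s$ and the order of $\tau$. We do not determine the exact rate for $\gamma\le\gamma_0$, nor in small dimensions, where smoothing over the covariate space can be faster.
\end{remark}

\section{Test-Based Variable Selection}\label{sec.select}

Let $I_0$ be the set of $\ell$ for which $H_0^\ell$ fails, and let $D_{\min}=\min_{\ell\in I_0}D_\ell$. Compute the statistic $S_n^\ell$ in \eqref{stat} for each covariate, and put $\pi_\ell=1-\Phi(S_n^\ell)$. As in Zambom and Wang (2026), we apply the rule of Benjamini and Yekutieli (2001). With $c_d=\sum_{j\le d}1/j$ and a level $\beta_n$, find the largest $j$ for which the ordered $p$-value $\pi_{(j)}$ is at most $j\beta_n/(dc_d)$. Let $\hat I$ consist of the indices of the $j$ smallest $p$-values, and let it be empty if there is no such $j$.

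\begin{theorem}
Assume C1--C4, \eqref{standing} and \eqref{under}. If $\beta_n\to0$ and $\log(1/\beta_n)=o(D_{\min}^2/\rho^2)$, then $P(\hat I=I_0)\to1$.
\end{theorem}

\begin{proof}
An index is selected only if $\pi_\ell\le\beta_n$. For $\ell\notin I_0$ this has probability $o(1)$ by Theorem~\ref{thm.null}. An index is always selected if $\pi_\ell\le\beta_n/(dc_d)$. For $\ell\in I_0$ we have $D_\ell/\rho\to\infty$. By Theorem~\ref{thm.alt}b, $S_n^\ell$ is positive with probability tending to one, and $(S_n^\ell)^2/\log(1/\beta_n)\to\infty$ in probability. Since $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, a union bound over the $d$ covariates finishes the proof.
\end{proof}

In the range of Theorem~\ref{thm.main}, suitable $k$ and $\beta_n$ therefore give exact recovery whenever $D_{\min}/R_n\to\infty$. No sparsity, additivity or marginal effect is needed, and irrelevant covariates may be correlated with relevant ones.

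\section{Appendix}\label{sec.app}

\subsection{Auxiliary Lemmas}

Write $m_t=m(X_t)$ and $\xi_t=z_{t+1}^2$. Let $E_\zeta$ denote expectation given the whole path of $\zeta$. Iterating $Y_t=(\sum_j\alpha_jY_{t-j}+m_t)\xi_t$ gives
\[
Y_t=\sum_{i\ge0}c_{ti}m_{t-i},
\]
where $c_{ti}\ge0$ depends only on $\xi_{t-i},\dots,\xi_t$, and $\|c_{ti}\|_q\le Ce^{-ci}$ by C1. The means $\psi_i=Ec_{ti}$ are the coefficients of $1/(1-\sum_j\alpha_jx^j)$.

The series \emph{restarted at} $t_0$ is $Y_t'=\sum_{0\le i\le t-t_0}c_{ti}m_{t-i}$. It involves only dates from $t_0$ to $t$, and
\begin{equation}\label{restart}
(E_\zeta|Y_t-Y_t'|^q)^{1/q}\le Ce^{-c(t-t_0)} .
\end{equation}
For $t\ge t_0$ it satisfies \eqref{ar} with zero initial values and errors $v_t'$. Given $\zeta$, both $v_t$ and $v_t'$ are martingale differences with variances at least $c$ and $q$th moments at most $C$. Finally, C2 and C3 give $\|m_t-m_{t-1}\|_2\le C\tau^{-1/2}$.

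\begin{lemma}\label{lem.alpha}
$\hat\alpha-\alpha=O_p(e_n)$.
\end{lemma}

\begin{proof}
Divide \eqref{iv} by $n$ and call its matrix $\hat M$. The $i$th coordinate of $\hat M(\hat\alpha-\alpha)$ is $n^{-1}\sum_tJ_t(\Delta v_t+\Delta m_t)$, where $J_t=\min(Y_{t-1-i},\log n)$. The part with $\Delta v_t$ is a difference of two martingale averages and is $O_p(n^{-1/2}\log n)$. By \eqref{restart}, the conditional autocovariances of $J_t$ given $\zeta$ decay geometrically. Hence
\[
n^{-1}\sum_t(J_t-E_\zeta J_t)\Delta m_t=O_p(n^{-1/2}).
\]
The function $\Psi(x)=E\min(x\sum_jc_{tj},\log n)$ is $C$-Lipschitz, and
\[
\|E_\zeta J_t-\Psi(m_t)\|_2\le\sum_j\psi_j\|m_{t-1-i-j}-m_t\|_2\le C\tau^{-1/2}.
\]
If $\Psi_1$ is a primitive of $\Psi$, then $\Psi(m_t)\Delta m_t=\Psi_1(m_t)-\Psi_1(m_{t-1})+O(|\Delta m_t|^2)$. The sum telescopes, so $n^{-1}\sum_t(E_\zeta J_t)\Delta m_t=O_p(1/\tau)$.

It remains to show that $\hat M^{-1}=O_p(1)$. Since $q>2$, removing the truncation at $\log n$ changes $\hat M$ by $o_p(1)$. Given $\zeta$, the products $Y_{t-1-i}\Delta Y_{t-j}$ are uniformly integrable. By \eqref{restart} they are within $o(1)$ in $L^1$ of $O(\log^2n)$-dependent variables. Thus $\hat M=\bar M+o_p(1)$, where $\bar M_{ij}=n^{-1}\sum_tE_\zeta(Y_{t-1-i}\Delta Y_{t-j})$.

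For a unit vector $a$ put $L_t=\sum_ja_jY_{t-j}$. From $2L_{t-1}\Delta L_t=L_t^2-L_{t-1}^2-(\Delta L_t)^2$ we get
\[
a^T\bar Ma=-\frac1{2n}\sum_tE_\zeta(\Delta L_t)^2+O(1/n).
\]
The coefficients of the $v$'s in $\Delta L_t$ are those of $(1-x)\sum_ja_jx^j/(1-\sum_j\alpha_jx^j)$. The denominator has modulus at most $2$ on the unit circle, so their sum of squares is at least $c$ by Parseval's identity. Therefore $a^T\bar Ma\le-c$ for all unit $a$ and large $n$.
\end{proof}

For the next two lemmas, fix one window and shift its date $t_i$ to $0$. Define the Gaussian design
\[
y_j^0=h^{-1}A(\zeta_0)^{1/2}B^\pm_{(k+j)/\tau},\qquad j=1,\dots,k.
\]
By C3, $\|y_j-y_j^0\|_r\le C_rh$ for every $r$. Let $\Gamma^0$ and $w_j^0$ be computed from the $y_j^0$, without discarding.

\begin{lemma}\label{lem.weights}
For each $r\ge1$ and large $n$, $\|w_j^0\|_r\le C_r$ and $\|w_j-w_j^0\|_r\le C_rh$. The window is discarded with probability at most $C_rh^r$.
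\end{lemma}

\begin{proof}
We first bound $E\lambda_{\min}(\Gamma^0)^{-r}$, conditionally on $\zeta_0$. Fix an integer $K$, let $k\ge2K$, and put $k'=\lfloor k/K\rfloor$. For $i\le k'$, let $\Gamma_i$ be the sum of $\cB(y_j^0)\cB(y_j^0)^T$ over $j=i,i+k',\dots,i+(K-1)k'$. Then
\[
\lambda_{\min}(\Gamma^0)\ge\frac1{2K}\cdot\frac1{k'}\sum_{i\le k'}\lambda_{\min}(\Gamma_i),
\]
so by Jensen's inequality it suffices to treat one $\Gamma_i$. Each of its $K$ points has, given the previous ones, a density bounded by a constant $C_K$.

We use the inequality of Brudnyi and Ganzburg (1973): for a polynomial $Q$ of degree at most $a$, a convex body $\Omega\subset\R^d$ and a measurable $\Omega'\subset\Omega$,
\[
\sup_\Omega|Q|\le(4d|\Omega|/|\Omega'|)^a\sup_{\Omega'}|Q|.
\]
If $Q$ has degree at most $\lceil s\rceil$ and a unit coefficient vector, it follows that $\{|y|\le R:|Q(y)|\le2\varepsilon\}$ has volume at most $CR^d\varepsilon^{1/\lceil s\rceil}$ for $R\ge1$.

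Take a net of mesh $c\varepsilon R^{-\lceil s\rceil}$ in the unit sphere of coefficients. Suppose that $\lambda_{\min}(\Gamma_i)\le\varepsilon^2$ and that all $K$ points lie in the ball of radius $R$. Then some polynomial in the net has modulus at most $2\varepsilon$ at all of them. With $d_1$ the length of $\cB$,
\[
P\{\lambda_{\min}(\Gamma_i)\le\varepsilon^2\}\le CKe^{-cR^2}+\big(CR^{\lceil s\rceil}/\varepsilon\big)^{d_1}\big(C_KR^d\varepsilon^{1/\lceil s\rceil}\big)^K .
\]
For $R=\log(1/\varepsilon)$ and $K$ large, this is $O(\varepsilon^{2r+1})$. So $1/\lambda_{\min}(\Gamma^0)$ has bounded moments of each fixed order, and so does $w_j^0$.

Next, $\|\Gamma-\Gamma^0\|_r\le C_rh$. By Markov's inequality, the event
\[
\{\lambda_{\min}(\Gamma^0)\ge2h^{1/2},\ |\Gamma-\Gamma^0|_{\rm op}\le h^{1/2}\}
\]
fails with probability smaller than any fixed power of $h$. On this event the window is kept and $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(\Gamma^0)/2$. The bound on $w_j-w_j^0$ there follows from $\Gamma^{-1}-(\Gamma^0)^{-1}=\Gamma^{-1}(\Gamma^0-\Gamma)(\Gamma^0)^{-1}$ and H\"older's inequality. On the complement use $|w_j|\le h^{-1/2}|\cB(y_j)|$.
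\end{proof}

Let $F^\pm=(kh)^{-1}\sum_jw_jm(X_{\pm(k+j)})$ be the slope fitted to noiseless data.

\begin{lemma}\label{lem.key}
There is a function $g=g(\zeta_0)$ with $|g|\le C$, the same for both signs, such that:
\begin{enumerate}
\item[a)] $\|E(F^\pm\mid\zeta_0)-g\|_r\le C_rh^s$ and $\|F^\pm-E(F^\pm\mid\zeta_0)\|_r\le C_rh^{s-1}$ for each $r$;
\item[b)] $g=0$ under $H_0^\ell$;
\item[c)] $D_\ell\le C(\|g\|_2+h^s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Put $x=X_0$. Write $m(x+y)=Q(y)+R(y)$, where $Q$ is the Taylor polynomial of degree $\lceil s\rceil-1$. By C2, $|R(y)|\le C|y|^s$ and $|\nabla R(y)|\le C|y|^{s-1}$. Least squares reproduces polynomials, so
\[
F^\pm=\partial_\ell Q(0)\,1\{\text{window kept}\}+\frac1{kh}\sum_jw_jR(hy_j).
\]
Lemma~\ref{lem.weights} gives $\|F^\pm-\partial_\ell Q(0)\|_r\le C_rh^{s-1}$, which proves the second bound. The Gaussian counterpart of $F^\pm$ is
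\[
F^0=\frac1{kh}\sum_jw_j^0m(x+hy_j^0)=\partial_\ell Q(0)+\frac1{kh}\sum_jw_j^0R(hy_j^0).
\]
Since $\|w_j-w_j^0\|_r\le C_rh$ and $\|R(hy_j)-R(hy_j^0)\|_r\le C_rh^{s+1}$, we have $\|F^\pm-F^0\|_r\le C_rh^s$. Define $g=E(F^0\mid\zeta_0)$. The conditional law of $(y_j^0)$ is the same for both signs, and hence so is $g$.

b) Relabel the covariates so that $\ell=d$. Let $L=L(x,\eta)$ be the lower triangular Cholesky factor of $A$. Its last column is $L_{dd}$ times the last coordinate vector. Given $\zeta_0$, the points $y_j^0$ are distributed as $LW_j$, where $W_j$ is a standard Brownian motion at time $1+j/k$.

The space of polynomials of a given degree is invariant under linear maps. Regarding the weights as functions of the design, we therefore have $w_j^0(LW)=w_j^0(W)/L_{dd}$. Let $W^{(\lambda)}$ be $W$ with its last coordinate multiplied by $\lambda$. Then $W^{(-1)}$ has the law of $W$, and $w_j^0(W^{(-1)})=-w_j^0(W)$. Hence
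\begin{align}
g&=\frac1{2khL_{dd}}\sum_jE\Big[w_j^0(W)\big\{m(x+hLW_j)-m(x+hLW_j^{(-1)})\big\}\Big]\nonumber\\
&=\int\partial_dm(x+hLy)\,\kappa(dy),\label{kernel}
\end{align}
where the signed measure $\kappa$ is defined by
\[
\int f\,d\kappa=\frac1{2k}\sum_jE\Big[w_j^0(W)\,W_{j,d}\int_{-1}^1f(W_j^{(\lambda)})\,d\lambda\Big].
\]
This measure does not depend on $(x,\eta)$, and $|\kappa|$ has bounded moments by Lemma~\ref{lem.weights}. Formula \eqref{kernel} shows that $|g|\le C$ and proves b).

c) Apply the identity \eqref{kernel} with $x=0$, $h=1$, $L=I$, and with a polynomial of degree at most $\lceil s\rceil$ in place of $m$. The fitted slope is then exact. It follows that
\begin{equation}\label{reproduce}
\int Q_1\,d\kappa=Q_1(0)\quad\text{for every polynomial }Q_1\text{ of degree at most }\lceil s\rceil-1 .
\end{equation}
Define $f(x,\eta)=\int m\{x+hL(x,\eta)y\}\,\kappa(dy)$. By \eqref{reproduce}, $|f-m|\le Ch^s$. By C3, $\partial_dL$ is bounded, and
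\[
\partial_df=g+h\int\nabla m(x+hLy)^T(\partial_dL)y\,\kappa(dy).
\]
The polynomial $y\mapsto\nabla Q(hLy)^T(\partial_dL)y$ vanishes at $0$ and has degree at most $\lceil s\rceil-1$. By \eqref{reproduce} we may replace $\nabla m(x+hLy)$ in the integral by $\nabla R(hLy)$. Thus $|\partial_df-g|\le Ch^s$. The two parts of C4 now give
\[
D_d\le C\{E\Var(f\mid\Xi^{-d},\eta)\}^{1/2}+Ch^s\le C\|\partial_df\|_2+Ch^s\le C(\|g\|_2+h^s).\qedhere
\]
\end{proof}

\subsection{Decomposition of the Statistic}

Set
\[
\theta=\|g\|_2,\qquad b=h^s+e_n,\qquad\chi=h^{s-1}+e_n,\qquad\omega=(kh^2)^{-1/2}.
\]
Then $\nu\asymp\omega^2N^{-1/2}$, $1/N\asymp h^2\tau/n$ and $b\le C\rho$.

\emph{Reduction to a fixed coefficient.} Let $H_i(a)$ be computed with $a$ in place of $\hat\alpha$. It is a quadratic polynomial in $a$. By interpolation, the supremum over $|a-\alpha|\le Ke_n$ of the norm of a vector-valued quadratic polynomial is at most $C_K$ times its maximum over the grid $\alpha+e_n\{-1,0,1\}^p$. The remainders bounded below are all such polynomials. By Lemma~\ref{lem.alpha}, it suffices to bound them for a fixed $a$ in this grid.

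\emph{Restarting.} In the forward window of $t_i$, replace $Y$ by the series restarted at $t_i+1$. In the backward window, restart at $t_i-3k+1$. By \eqref{restart} and $k\ge\log^2n$, the total change in the $H_i$ is smaller in $L^1$ than any power of $1/n$. We work with the restarted slopes from now on. They use disjoint sets of $\xi$'s, so all $2N$ slopes are independent given $\zeta$. Further, $\hat g_i^-$ involves only dates in $(t_i-3k,t_i]$, and $\hat g_i^+$ only dates in $[t_i,t_i+2k]$.

The response in each regression is now $m_t+v_t'+\sum_j(\alpha_j-a_j)Y'_{t-j}$. The weights sum to zero, and $E_\zeta Y'_{t-j}$ is within $C_rh$ of $m_{t_i}\sum_{l\ge0}\psi_l$ in $L^r$. Therefore
\begin{equation}\label{signal}
\|E_\zeta\hat g_i^\pm-F_i^\pm\|_r\le C_re_n .
\end{equation}
Let $V_i^\pm=(kh)^{-1}\sum_jw_jv'_{t_i\pm(k+j)}$ and $\bar w_i^\pm=(k^{-1}\sum_jw_j^2)^{1/2}$. The latter has bounded moments of every order. Since $Y_t'-E_\zeta Y_t'=\sum_{l\le t-t_0}\psi_lv'_{t-l}$, the inequalities of Burkholder and Minkowski give
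\begin{equation}\label{noise}
(E_\zeta|V_i^\pm|^q)^{1/q}\le C\omega\bar w_i^\pm,\qquad
\{E_\zeta(\hat g_i^\pm-E_\zeta\hat g_i^\pm-V_i^\pm)^2\}^{1/2}\le Ce_n\omega\bar w_i^\pm .
\end{equation}

\emph{Four terms.} Put $G_i^\pm=E(\hat g_i^\pm\mid\zeta_{t_i/\tau})$ and $U_i^\pm=\hat g_i^\pm-G_i^\pm$. Then
\begin{equation}\label{four}
H_i=G_i^-G_i^++G_i^-U_i^++U_i^-G_i^++U_i^-U_i^+ .
\end{equation}
By the Markov property, $U_i^+$ and $V_i^+$ have mean zero given all values of $\zeta$ and $\xi$ up to date $t_i$. Likewise $U_i^-$ has mean zero given all values from date $t_i$ on. Hence each of the last three terms in \eqref{four} is a centered orthogonal sequence in $i$, and so is $U_i^-U_i^+-V_i^-V_i^+$.

Lemma~\ref{lem.key} and \eqref{signal} give $\|G_i^\pm-g(\zeta_{t_i/\tau})\|_r\le C_rb$. As $g$ is bounded,
\begin{equation}\label{GG}
|E(G_i^-G_i^+)-\theta^2|\le C(\theta b+b^2),\quad
\|G_i^-G_i^+\|_2\le C(\theta+b),\quad
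\|G_i^\pm\|_4\le C(\theta^{1/2}+b).
\end{equation}
By Lemma~\ref{lem.key}, \eqref{signal} and \eqref{noise}, the variables $\{E_\zeta(U_i^\pm)^2\}^{1/2}$ and $\{E_\zeta(U_i^\pm-V_i^\pm)^2\}^{1/2}$ have $L^4$ norms at most $C(\omega+\chi)$ and $C(\chi+e_n\omega)$. Conditional independence and H\"older's inequality yield
\begin{equation}\label{UU}
\begin{gathered}
\|G_i^\mp U_i^\pm\|_2\le C(\theta^{1/2}+b)(\omega+\chi),\qquad
\|U_i^-U_i^+\|_2\le C(\omega+\chi)^2,\\
\|U_i^-U_i^+-V_i^-V_i^+\|_2\le C(\omega+\chi)(\chi+e_n\omega).
\end{gathered}
\end{equation}

\subsection{Proof of Theorem \ref{thm.null}}

\begin{proof}
Under $H_0^\ell$ we have $g=0$, so $\theta=0$ and $\|G_i^-G_i^+\|_2\le Cb^2$. By \eqref{under}, $b^2=o(\omega^2N^{-1/2})$ and $b\le\chi=o(\omega)$. Let $K_i=V_i^-V_i^+/\omega^2$. From \eqref{four}, \eqref{UU} and orthogonality,
\begin{equation}\label{approx}
\sum_i(H_i/\omega^2-K_i)=o_p(N^{1/2}),\qquad\sum_i(H_i/\omega^2-K_i)^2=o_p(N).
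\end{equation}

Given $\zeta$, the $K_i$ are independent and centered, with $E_\zeta K_i^2\ge c(\bar w_i^-\bar w_i^+)^2$. In a kept window, $k^{-1}\sum_jw_jy_{j,\ell}=1$, so $\bar w^{-2}\le k^{-1}\sum_jy_{j,\ell}^2$. Hence $P(\bar w_i^\pm<\varepsilon)\le C\varepsilon^2+o(1)$. By Markov's inequality, with probability at least $1-C\varepsilon^2-o(1)$, half of the dates have $\bar w_i^-\ge\varepsilon$ and $\bar w_i^+\ge\varepsilon$. Thus $\Sigma_N^2=\sum_iE_\zeta K_i^2$ satisfies $N/\Sigma_N^2=O_p(1)$.

By \eqref{noise}, $\sum_iE_\zeta|K_i|^q=O_p(N)$. The conditional Lyapunov ratio is therefore $O_p(N^{1-q/2})=o_p(1)$. This gives both $\sum_iK_i/\Sigma_N\xrightarrow{D}N(0,1)$ and $\sum_iK_i^2/\Sigma_N^2\to1$ in probability. The theorem follows from \eqref{approx}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.alt}}

\begin{proof}
The product $G_i^-G_i^+$ is a fixed function of $\zeta_{t_i/\tau}$. By C3 and \eqref{GG}, its average over $i$ has variance at most $C(\tau/n)(\theta+b)^2$. That average is therefore $\theta^2+O_p(\rho\theta+\rho^2)$.

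Since $s\ge1$,
\[
N^{-1/2}(\omega+\chi)^2\le C\{\nu+(\tau/n)^{1/2}h^{2s-1}+e_n^2\}\le C\rho^2 .
\]
Also $N^{-1/2}\le C\rho$ and $b\le C\min(\rho,1)$. Hence
\[
N^{-1/2}(\omega+\chi)(\theta^{1/2}+b)\le C\rho^{3/2}(\theta^{1/2}+\rho^{1/2})\le C(\rho\theta+\rho^2).
\]
Combining these bounds with \eqref{four}--\eqref{UU} and orthogonality, we obtain
\[
T_n=\theta^2+O_p(\rho\theta+\rho^2),\qquad
N^{-1}\Big(\sum_iH_i^2\Big)^{1/2}=O_p(\rho\theta+\rho^2).
\]
By Lemma~\ref{lem.key}, $\theta=0$ under $H_0^\ell$, and $\theta\ge cD_\ell-\rho$ always. Choosing first $C_1$ and then $C_2$ large proves a). Dividing the second expression by the first proves b).
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}

We need a bound on the Hellinger distance $d_H$ between symmetric mixtures. Let $\lambda$ and $\mu$ be vectors of a common length, with entries in $[3/4,5/4]$ and $[-1/4,1/4]$ respectively. Let $P_{\lambda,\mu}$ be the equal mixture of the two laws of independent centered Normal variables with inverse variances $\lambda_t+\mu_t$ and $\lambda_t-\mu_t$. We write $|\cdot|$ for the Euclidean norm.

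\begin{lemma}\label{lem.hell}
$d_H(P_{\lambda,\mu},P_{\lambda,\mu'})\le C|\mu-\mu'|\max(|\mu|,|\mu'|)$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Along a segment, $d_H$ is at most the integral of the square root of the Fisher information. So it suffices to show that the information at $\mu$ in a unit direction $a$ is at most $C|\mu|^2$. By convexity it is always at most $C$, and we may assume $|\mu|\le1$.

At the observation $(y_t)$, the two components have scores $S_\pm=\pm\frac12\sum_ta_t\{(\lambda_t\pm\mu_t)^{-1}-y_t^2\}$. Their log likelihood ratio is $\mathcal L=\sum_t\mu_t(\lambda_t^{-1}-y_t^2)+O(|\mu|^2)$. The score of the mixture is
\[
\tfrac12(S_++S_-)+\tfrac12\tanh(\mathcal L/2)(S_+-S_-).
\]
Here $|S_++S_-|\le C|\mu|$. Under either component, independence gives $\|\mathcal L\|_4\le C|\mu|$ and $\|S_+-S_-\|_4\le C$. The claim follows from $|\tanh x|\le|x|$.
\end{proof}

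\begin{proof}[Proof of Theorem \ref{thm.lower}]
Take $\ell=d$, $\alpha=0$ and Normal $z_t$, and write $Z_t=X_t^{-d}$. It suffices to find a null and an alternative mixture at total variation distance less than $1-\beta$.

a) Let all coordinates solve the first equation in \eqref{ref}. In this proof $h\in(0,1]$ is a free parameter, and $\delta=c_1h^s$ with $c_1$ small. Partition $\R^{d-1}$ into cubes of side $h$. Let $\varphi_i$ be the rescaling to cube $i$ of a fixed smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on the concentric cube of half the side. With independent phases $\vartheta_i$, uniform on $[0,2\pi]$, define
\[
\frac1{m^{(0)}(x)}=1+\delta\sum_i\varphi_i(x^{-d})\cos\vartheta_i,\qquad
\frac1{m^{(1)}(x)}=1+\delta\sum_i\varphi_i(x^{-d})\cos(\vartheta_i+x_d).
\]
For small $c_1$ both satisfy C2 for all phases, and $m^{(0)}$ satisfies $H_0^d$. The central cubes have total probability at least $c$, and $\inf_\vartheta\Var\cos(\vartheta+X_{dt})>0$. Hence $m^{(1)}$ has $D_d\ge c\delta$ for all phases.

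Condition on the covariates. Under both mixtures, returns attached to different cubes are independent. Fix an occupied cube $i$, let $\mathcal T$ be the set of dates with $Z_t$ in it, and choose $t_0\in\mathcal T$. Put $u_t=X_{dt}-X_{dt_0}$. Shifting the phase by $X_{dt_0}$ does not change its law. So the inverse variances in this cube may be written, under the two mixtures, as
\[
1+\delta\varphi_i(Z_t)\cos\vartheta
\quad\text{and}\quad
1+\delta\varphi_i(Z_t)(\cos\vartheta\cos u_t-\sin\vartheta\sin u_t).
\]
Given $|\cos\vartheta|$, the signs of $\cos\vartheta$ and $\sin\vartheta$ are independent and fair. Define
\[
\mu_t=\delta\varphi_i(Z_t)|\cos\vartheta|,\qquad\mu_t'=\mu_t\cos u_t,\qquad\mu_t''=\delta\varphi_i(Z_t)|\sin\vartheta|\sin u_t .
\]
The two conditional laws are $P_{1,\mu}$ and $\frac12(P_{1+\mu',\mu''}+P_{1-\mu',\mu''})$. Compare both with $P_{1,\mu'}=\frac12(P_{1+\mu',0}+P_{1-\mu',0})$. By Lemma~\ref{lem.hell} and convexity of $d_H^2$, the squared distance for this cube is at most
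\[
C\big(|\mu|^2|\mu-\mu'|^2+|\mu''|^4\big)\le C\delta^4|\mathcal T|\sum_{t\in\mathcal T}u_t^4 .
\]
The right side does not involve $\vartheta$, so it remains a bound after integrating out the phase. Average it over $t_0\in\mathcal T$, add over the cubes, and take expectations. As $X_d$ and $Z$ are independent, the two mixture laws of the whole sample satisfy
\begin{equation}\label{pairs}
d_H^2\le C\delta^4\sum_{t\ne t'}E(X_{dt}-X_{dt'})^4\,P(|Z_t-Z_{t'}|_\infty\le h).
\end{equation}

At lag $j$, each coordinate increment is Normal with variance of order $\min(j/\tau,1)$. For $d\ge8$ the sum in \eqref{pairs} is therefore at most
\[
Cn\sum_{j\ge1}\Big(\frac j\tau\Big)^2\min\Big\{1,\Big(\frac{\tau h^2}j\Big)^{(d-1)/2}\Big\}+Cn^2h^{d-1}\le C(n\tau h^6+n^2h^{d-1}).
\]
With $h=\min\{(n\tau)^{-1/(4s+6)},n^{-2/(4s+d-1)}\}$ we get $d_H^2\le Cc_1^4$. A small $c_1$ proves a).

b) Each probability in \eqref{pairs} is at most $C(\tau h^2)^{(d-1)/2}$. The choice $h=\tau^{-1/2}n^{-2/(d-1)}$ again gives $d_H^2\le Cc_1^4$. For i.i.d.\ covariates, \eqref{pairs} still holds and its sum is at most $Cn^2h^{d-1}$. Taking $h=n^{-2/(4s+d-1)}$ proves the last statement of the theorem.

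c) Let the first coordinate solve the second equation in \eqref{ref}. Its stationary density is $1/(\pi\cosh x)$. Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. For $x_*\ge0$ and a small fixed $c_1$, compare
\[
m^{(0)}=1,\qquad m^{(1)}(x)=1+c_1\varphi(x_1-x_*)\sin x_d .
\]
Both satisfy C2, and $m^{(1)}$ has $D_d^2\ge ce^{-x_*}$. The two samples can be coupled to coincide unless the first coordinate exceeds $x_*$.

On a unit interval of continuous time, that coordinate is at most its initial value plus $1+\sqrt2\sup_{u\le1}B_u$, with $B$ independent of the initial value. So it exceeds $x_*$ there with probability at most $Ce^{-x_*}$. The sample covers $O(n/\tau)$ such intervals, and the total variation distance is at most $C(n/\tau)e^{-x_*}$. Taking $e^{-x_*}$ to be a small multiple of $\tau/n$ proves c).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

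Anderson, T.~W. and Hsiao, C. (1981). Estimation of dynamic models with error components. \emph{J. Amer. Statist. Assoc.} 76.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.

Bresler, G., Gamarnik, D. and Shah, D. (2018). Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inform. Theory} 64.

Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. \emph{J. Comput. System Sci.} 71.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.

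Engle, R.~F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64.

Francq, C. and Thieu, L.~Q. (2019). QML inference for volatility models with covariates. \emph{Econometric Theory} 35.

Gaitonde, J., Moitra, A. and Mossel, E. (2024). Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Han, H. and Kristensen, D. (2014). Asymptotic theory for the QMLE in GARCH-X models with stationary and nonstationary covariates. \emph{J. Bus. Econom. Statist.} 32.

Han, H. and Park, J.~Y. (2012). ARCH/GARCH with persistent covariate: asymptotic theory of MLE. \emph{J. Econometrics} 167.

Ingster, Yu.~I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.

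Ingster, Yu.~I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

Kanade, V. and Mossel, E. (2015). MCMC learning. \emph{Proc. COLT}; arXiv:1307.3617.

Lavergne, P., Maistre, S. and Patilea, V. (2015). A significance test for covariates in nonparametric regression. \emph{Electron. J. Stat.} 9.

Lyons, T.~J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.

Mykland, P.~A. and Zhang, L. (2006). ANOVA for diffusions and It\^o processes. \emph{Ann. Statist.} 34.

Phillips, P.~C.~B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{J. Econometrics} 136.

Rei\ss, M., Todorov, V. and Tauchen, G. (2015). Nonparametric test for a constant beta between It\^o semi-martingales based on high-frequency data. \emph{Stochastic Process. Appl.} 125.

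Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Shi, J. and Shah, R.~D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Zambom, A.~Z. and Saunders, B. (2026). Consistent variable selection for GARCH-X models. arXiv:2604.25894.

Zambom, A. and Wang, Q. (2026). Nonparametric testing and variable selection for ARCH-$m(X)$ model. arXiv:2604.26843.

\endgroup
\end{document}
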